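# MURAL: Time-Optimal Certified Unlearning for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified unlearning removes data from a trained Graph Neural Network (GNN) with a guarantee, and it is useful only when it is cheaper than retraining. Recent work asks for one framework that handles node, edge and attribute requests across GNN architectures. We determine the optimal running time of such a framework. Consider a GNN with propagation matrix $\mathbf D^{-a}\mathbf A\mathbf D^{-b}$, where $a+b\le1$, arbitrary Lipschitz layers, and a strongly convex trainable head. Suppose that the graph has size $N$ and $n$ labels, and that the parameter error must be at most $N^{-\gamma}/\sqrt n$. Up to logarithmic factors, the optimal worst-case time to train the model and serve a whole sequence of requests is $N^\omega$, where

$$
\omega=\begin{cases}\min\{2,\;1+\gamma+(b-\tfrac12)_+\}&\text{if }a+b=1,\\[2pt] 2&\text{if }a+b<1.\end{cases}
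$$

Our framework, MURAL, attains this bound with exact unlearning for any mixture of requests. The lower bound is unconditional for frameworks that treat the layers as black boxes. It holds even for approximate unlearning and a single request type. Thus, at statistical accuracy, a ReLU graph convolutional encoder can forget an entire graph, one item at a time, in nearly the time of one training run. With sum aggregation, retraining after every request is essentially optimal.

## 1 Introduction

A user of a graph-based service may close an account, hide a connection, or withdraw some attributes. Certified unlearning requires the resulting model to be indistinguishable from one trained without that information [11]. On graphs this is costly, because one item enters the embeddings of many nodes.

Dong et al. [6] posed the problem of *flexible* certified unlearning, in which one method must serve four request types and many GNNs. Their framework, IDEA, differentiates the loss over the $k$-hop neighborhood of each request. A single high-degree node can make that neighborhood the whole graph. Faster methods with guarantees rely on linear propagation [8, 16]. To our knowledge, no earlier method has sublinear amortized cost for nonlinear GNNs on arbitrary graphs at statistical accuracy, and no lower bound says when such a cost is impossible.

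Finding the optimal cost raises three challenges. *(i) Accumulated dependencies.* Each of $\Theta(N)$ requests can move almost every embedding, so even listing the affected nodes takes quadratic time. *(ii) Freedom from history.* Dynamic algorithms usually save time by keeping stale values, but stale values contain deleted data. *(iii) Optimality.* A lower bound must cover every training procedure, including those designed to make unlearning easy.

**Our Contributions.** **(1) Problem Formulation.** We measure a framework by its *lifetime cost*, the time to train once and then serve all requests. **(2) Algorithm Design.** We propose MURAL (MUltilevel Rounding And resampLing). After every request, its whole state is distributed exactly as after retraining. It needs neither bounded degrees nor smooth activations. **(3) Theoretical Evaluation.** We prove a matching lower bound for every normalization with $a+b\le 1$ and every $\gamma\ge0$. We also give a hardness reduction for one explicit three-layer network, and we extend MURAL to end-to-end training with mean or attention aggregation.

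| Aggregation | $(a,b)$ | Lifetime cost, error $1/\sqrt n$ | Lifetime cost, error $1/(N\sqrt n)$ |
|---|---|---|---|
| Mean (GraphSAGE) | $(1,0)$ | $N$ | $N^2$ |
| Symmetric (GCN) | $(\frac12,\frac12)$ | $N$ | $N^2$ |
| Column-normalized | $(0,1)$ | $N^{3/2}$ | $N^2$ |
| Sum (GIN) | $(0,0)$ | $N^2$ | $N^2$ |

*Table 1. Optimal worst-case costs, up to logarithmic factors. Retraining after every request costs $N^2$.*

## 2 Preliminaries

### 2.1 Notations

A graph $\mathcal G$ is undirected and has a self-loop at every node. Node $v$ has neighborhood $\mathcal N(v)\ni v$, degree $d_v=|\mathcal N(v)|$ and attributes $x_v\in[-1,1]^w$. The training set $\mathcal V_{\rm trn}$ has $n\ge1$ nodes, with labels $y_v$. The number $N$ is a fixed public bound on $\sum_v d_v$ and is assumed large. Unmarked norms are Euclidean, and $x_+=\max\{x,0\}$.

Fix $a,b\ge0$ with $a+b\le1$. The GNN computes $h_v^0=x_v$ and

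$$
h_v^j=\phi_j\Big(h_v^{j-1},\ \sum_{u\in\mathcal N(v)}d_v^{-a}d_u^{-b}\,h_u^{j-1}\Big),\qquad j=1,\dots,k. \tag{1}
$$

The objective and its minimizer are

$$
F_{\mathcal G}(\theta)=\frac1n\sum_{v\in\mathcal V_{\rm trn}}\mathcal L(\theta,h_v^k,y_v),\qquad \theta^*_{\mathcal G}=\arg\min_{\theta\in\Theta}F_{\mathcal G}(\theta).
$$

Here $\Theta$ is a ball about the origin, of dimension at most $w$ and radius at most $\Lambda$.

**Assumption 1.** (1) Each $\phi_j:\mathbb R^{2w}\to\mathbb R^w$ is $\Lambda$-Lipschitz, and $\|\phi_j(0)\|\le\Lambda$. (2) The gradient $\nabla_\theta\mathcal L$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz in $(\theta,h)$. (3) The loss $\mathcal L$ is $\lambda$-strongly convex in $\theta$.

An example is a fixed ReLU encoder followed by regularized softmax regression on clipped embeddings. Section 5.3 treats trainable layers.

We regard $k,w,\Lambda,\lambda,a,b,\gamma$ as constants, and $\tilde O$ hides a factor $(\log N)^{O(k)}$. We charge unit time for an elementary operation on reals, a random draw, or an evaluation of $\phi_j$ or $\nabla_\theta\mathcal L$. Only numbers of polynomial magnitude are rounded.

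### 2.2 Problem Statement

A *scheme* consists of a learner $\mathcal A$ and an unlearning procedure. The learner returns a state that includes a model, and the procedure updates that state after each request. A request sequence is fixed in advance and revealed online. It produces graphs $\mathcal G_0,\mathcal G_1,\dots$, each with at least one training node.

**Definition 1. Certified and Exact Unlearning.** Let $P_t$ be the law of the model after $t$ requests, and let $Q_t$ be the law of the model returned by $\mathcal A(\mathcal G_t)$. A scheme is *$(\varepsilon,\delta)$-certified* if, for every sequence, every $t$ and every measurable $\mathcal T$,

$$
P_t(\mathcal T)\le e^\varepsilon Q_t(\mathcal T)+\delta\quad\text{and}\quad Q_t(\mathcal T)\le e^\varepsilon P_t(\mathcal T)+\delta .
$$

It is *exact* if its whole state, disregarding memory layout, has the law of $\mathcal A(\mathcal G_t)$.

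A constant model satisfies Definition 1, so an accuracy requirement is also needed.

**Definition 2. Accuracy.** For $\gamma\ge0$, a scheme is *$\gamma$-accurate* if, for every $\mathcal G$, the model returned by $\mathcal A(\mathcal G)$ is within $N^{-\gamma}/\sqrt n$ of $\theta^*_{\mathcal G}$ with probability at least $1-1/N$.

We call $\gamma=0$ *statistical accuracy*, since $1/\sqrt n$ is the order of the sampling error from $n$ labels.

A scheme is *black-box* if it accesses the layers $\phi_j$ only through point queries, which return the value and any derivatives that exist. This models a framework that uses forward passes and automatic differentiation to work across GNNs.

**Problem 1. The Cost of Flexible Unlearning.** The *lifetime cost* of a scheme is the expected time for training and all requests, maximized over networks, graphs and request sequences. Find the smallest lifetime cost of a certified, $\gamma$-accurate, black-box scheme.

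**Theorem 1. Optimal Lifetime Cost.** *Let $\omega=2$ if $a+b<1$, and let $\omega=\min\{2,1+\gamma+(b-\frac12)_+\}$ if $a+b=1$. Lifetime cost $\tilde O(N^\omega)$ is achievable with exact unlearning. For suitable constants $k,w,\Lambda,\lambda$, cost $\Omega(N^\omega)$ is necessary for all constants $\varepsilon$ and $\delta<\frac12$.*

Theorem 1 combines Theorems 2 and 3 below. We write $\tau=\omega-1$.

## 3 Unlearning Request Instantiations

We use the request types of [6].

**Node Unlearning Request.** A node is removed with its edges, attributes and label.

**Edge Unlearning Request.** An edge other than a self-loop is removed.

**Attribute Unlearning Request.** A *full* request sets some $x_v$ to zero. A *partial* request sets selected coordinates of $x_v$ to zero.

Degrees in (1) always refer to the current graph. We assume that every request changes the graph, so a sequence contains $O(N)$ requests.

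## 4 Methodology

Retraining takes one forward pass and $O(\log N)$ projected gradient steps. It is exact and has lifetime cost $\tilde O(N^2)$, so MURAL simply retrains when $\omega=2$. The construction below is for $a+b=1$ and $\tau<1$.

### 4.1 Flexible Unlearning for GNNs

We first express all requests as operations on one object.

**Definition 3. Mean Circuit.** A mean circuit consists of *units* $e$, each with a value $z_e\in\mathbb R^w$ and a height of $O(k)$. A unit is either an *input*, of height zero, or a *gate*. A gate $g$ has a nonempty set $C_g$ of *terms*. A term $i$ has a function $f_i$ and at most three arguments, written $e\in i$, which are units of smaller height. The value of the gate is

$$
z_g=\frac1{|C_g|}\sum_{i\in C_g}f_i\big((z_e)_{e\in i}\big).
$$

Every $f_i$ is bounded by $B$ and is $B$-Lipschitz, both in $\ell_1$ norm, for a constant $B\ge1$. There are $O(N)$ units and terms, and one gate $o$ is the output.

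An *update* moves inputs and removes terms and units, leaving a mean circuit with the same output gate. Each moved input or removed object counts as one *edit*. Primes denote quantities after the update. The *mass* of the update is $\mu(e)=\|z'_e-z_e\|_1$ at a surviving input, and

$$
\mu(g)=\frac1{|C_g|}\Big(|C_g\setminus C'_g|+\sum_{i\in C'_g}\sum_{e\in i}\mu(e)\Big) \tag{2}
$$

at a surviving gate. Its *load* is $\nu=\sum_i\sum_{e\in i}\mu(e)$, where $i$ ranges over all surviving terms.

**Proposition 1. Gradient Representation.** *Each pair $(\mathcal G,\theta)$ has a mean circuit with output $\frac nW\nabla F_{\mathcal G}(\theta)$, where $W=|C_o|$ satisfies $n\le W\le4\sum_{v\in\mathcal V_{\rm trn}}d_v^b$. These circuits have two properties.*

1. *A request acts as an update whose masses do not depend on $\theta$. Over a request sequence there are $O(N)$ edits, and each input travels a total distance $\tilde O(1)$.*
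2. *Replacing $\theta$ by $\theta'$ moves $O(\log N)$ inputs and removes nothing. This update has $\mu(o)=\tilde O(\frac nW\|\theta'-\theta\|)$ and $\nu=\tilde O(N\frac nW\|\theta'-\theta\|)$.*

**Lemma 1. Lifetime Mass.** *Every update satisfies $\|z'_e-z_e\|_1=O(\mu(e))$. If each input travels a total distance $\tilde O(1)$ over a sequence of updates, then $\sum_t\mu_t(e)=\tilde O(1)$ for every unit $e$, and $\sum_t\nu_t=\tilde O(N)$.*

Lemma 1 says that a value may change very often but cannot travel far. Rounded to precision $2^{-m}$, it should change only about $2^m$ times. Fine roundings change frequently, but they carry small corrections and so need few samples. The following *tracker* balances these two effects. Fix integers $0\le L_0\le L\le2\log_2N$.

**Rounding.** For each height $j$, draw an independent shift $U_j$ uniformly from $[0,1)^w$. At a unit of height $j$, write $[z]_l=2^{-l}\lfloor2^lz+U_j\rfloor$.

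**Coarse Table.** Store $c_e=z_e$ at every input. At every gate, store

$$
c_g=\frac1{|C_g|}\sum_{i\in C_g}f_i\big(([c_e]_{L_0})_{e\in i}\big).
$$

Also store $[c_e]_l$ for every unit $e$ and every $L_0\le l\le L$.

**Probes.** A probe of unit $e$ at level $l\in\{L_0,\dots,L\}$ outputs

$$
Y=[c_e]_l+[S]_l .
$$

If $e$ is an input, then $S=0$. If $e$ is a gate, the probe has $4^{l-m}$ independent *slots* of level $m$ for each $L_0<m\le l$. A slot draws a uniform term $i\in C_e$ and builds independent probes of each argument of $i$ at levels $m$ and $m-1$. With $Y^m$ and $Y^{m-1}$ denoting the two tuples of outputs, it stores

$$
Z=f_i(Y^m)-f_i(Y^{m-1}).
$$

Then $S$ is the sum, over $m$, of the average of $Z$ over the slots of level $m$.

The tracker consists of the coarse table and one level-$L$ probe of $o$. Its *skeleton* consists of the shifts and the drawn terms. The skeleton and the current circuit determine all stored numbers.

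To process an update, we rebuild each outermost slot whose term was removed and keep the rest of the skeleton. We then recompute, in order of height, only those quantities that depend directly on something that changed.

**Proposition 2. Tracking without History.** *The tracker has the following properties.*

1. *It is built in time $\tilde O(N+4^{L-L_0})$, and $(\mathbb E\|Y-z_o\|_1^2)^{1/2}=\tilde O(2^{-L})$.*
2. *The skeleton is drawn and updated without reference to input values. After a fixed update, it has the law of a newly built skeleton.*
3. *A fixed update changes $Y$ with probability $\tilde O(2^L\mu(o))$.*
4. *The expected time for a fixed update is $\tilde O\big(1+\#\text{edits}+2^{L_0}\nu+4^L2^{-L_0}\mu(o)\big)$.*

### 4.2 Unlearning Certification

Choose $2^{L_0}=\Theta(N^\tau)$ and $2^L=\Theta(KN^{1/2+\tau})$, where $K=\tilde O(1)$ is sufficiently large. Let $\bar W$ and $\bar n$ be $W$ and $n$ rounded up to powers of two, and put $\eta=\bar W/(2\Lambda\bar n)$.

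**Learning.** Start from $\theta_0=0$ and take $J=O(\log N)$ steps. Step $r$ builds its own *bank* of $O(\log N)$ independent trackers for the circuit of $(\mathcal G,\theta_r)$. With $Y_r$ the coordinatewise median of their outputs, set

$$
\theta_{r+1}=\Pi_\Theta(\theta_r-\eta Y_r). \tag{3}
$$

The model is $\theta_J$. The state consists of the graph, the banks and the iterates.

**Unlearning.** If a request changes $\bar W$ or $\bar n$, run the learner again. Otherwise, proceed in two phases.

1. Apply the request to every tracker, keeping the old iterates as inputs.
2. For $r=0,\dots,J-1$, move the inputs of bank $r$ from $\theta_r$ to the new iterate $\theta'_r$, and compute $\theta'_{r+1}$ by (3). Here $\theta_0'=0$.

**Theorem 2. Exact Unlearning.** *Under Assumption 1, MURAL is black-box, exact and $\gamma$-accurate. It uses space $\tilde O(N)$, and its lifetime cost is $\tilde O(N^\omega)$ for any mixture of requests.*

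The key point is that changes do not multiply along the optimization path. A request of mass $\mu$ disturbs the path with probability about $2^L\mu$. When it does, contraction keeps the displacement near $\eta(2^{-L}+\mu)$. The expected displacement is therefore about $\eta\mu$, and the cost of repairing a bank is proportional to it.

## 5 Theoretical Evaluations

We address three questions. **RQ1**: Can any black-box framework be substantially faster than MURAL? **RQ2**: Does the hardness persist for a small network whose weights are known? **RQ3**: Does MURAL extend to trainable layers and attention?

### 5.1 Evaluation of Bound Tightness

**Theorem 3. Matching Lower Bound.** *For all $a,b,\gamma$, there are constants $k,w,\Lambda,\lambda$ with the following property. For all constants $\varepsilon\ge0$ and $\delta<\frac12$, every $(\varepsilon,\delta)$-certified, $\gamma$-accurate, black-box scheme has lifetime cost $\Omega(N^\omega)$. This holds with one trainable parameter, a quadratic loss, and requests of any single one of the four types.*

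This answers **RQ1** and has three consequences.

1. Exactness and mixed requests add only logarithmic factors to the optimal worst-case cost.
2. Near-linear cost is possible exactly when $a+b=1$, $b\le\frac12$ and $\gamma=0$. Symmetric normalization at statistical accuracy meets all three conditions with equality.
3. A learner that outputs the exact empirical minimizer is $\gamma$-accurate for every $\gamma$. Black-box unlearning for it therefore costs $\Omega(N^2)$ under every normalization considered here.

### 5.2 Evaluation on an Explicit Network

The Orthogonal Vectors (OV) problem asks whether two sets of $M$ vectors in $\{0,1\}^c$ contain an orthogonal pair with one vector from each set.

**Theorem 4. Reduction for a Fixed Network.** *Suppose that $a+b<1$ or $\gamma>3$, and fix $\varepsilon\ge 0$, $\delta<\frac12$ and $\xi\in(0,1]$. There is a fixed ReLU network with $w=2$ that has the following property. Any $(\varepsilon,\delta)$-certified, $\gamma$-accurate scheme for it with lifetime cost $O(N^{2-\xi})$ on a word RAM gives a randomized algorithm for OV with $c\le M$ in expected time $\tilde O((Mc)^{2-\xi})$. One request type suffices. For sum aggregation, the network has three layers.*

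Such an algorithm would refute the moderate-dimension OV conjecture [7], so this answers **RQ2** conditionally. Other hypotheses of fine-grained complexity have recently been refuted [2]. Theorem 1 relies on no such hypothesis.

### 5.3 Evaluation of Flexibility

To answer **RQ3**, consider layers of the form

$$
h_v^j=\phi_j\Big(\theta,\,h_v^{j-1},\,\frac1{d_v}\sum_{u\in\mathcal N(v)}\psi_j(\theta,h_v^{j-1},h_u^{j-1})\Big). \tag{4}
$$

This includes softmax attention with fixed score functions. Attention is a ratio of two means, and its denominator is bounded below on the compact range of values that occur.

**Corollary 1. End-to-End Training.** *Let $\phi_j,\psi_j$ and $\mathcal L$ be fixed $C^2$ functions, with finitely many possible labels. Suppose that $F_{\mathcal G_t}$ is $\lambda$-strongly convex on $\Theta$ for every graph in the sequence. Then MURAL is exact, is $\gamma$-accurate on these graphs, and has lifetime cost $\tilde O(N^{\min\{2,1+\gamma\}})$. The same holds if the layers are only locally Lipschitz and do not depend on $\theta$, and $\mathcal L$ satisfies Assumption 1.*

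Strong convexity is restrictive for trainable nonlinear layers. The certificate in [6] assumes it as well.

## 6 Related Work

**Certified Machine Unlearning.** Guo et al. [11] introduced certified removal. Ginart et al. [10] obtained exact unlearning for $k$-means by rounding iterates to a randomly shifted lattice. Ullah et al. [14] obtained it for convex losses by resampling and coupling, with retraining when the coupling fails. We borrow both random rounding and resampling. We apply them at all precisions at once, so a failed coupling causes a small repair instead of retraining.

**Machine Unlearning for Graph Neural Networks.** Chien et al. [5] certify linear GNNs, and Wu et al. [15] certify edge removal under convexity. Pan et al. [12] use fixed nonlinear features for graph classification. ScaleGUN [16] maintains linear propagation at small amortized cost and then takes a Newton step. Its certificate is approximate and restricted to linear models. Gaur and Sharma [8] give exact updates for ridge models in time proportional to the $k$-hop neighborhood, and they re-solve their deeper layers in full. None of these works determines the optimal running time.

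**Estimation and Dynamic Algorithms.** Our telescoping estimator is a form of multilevel Monte Carlo [9], which Syed and Wang [13] developed for repeatedly nested expectations in the static setting. The coarse table acts as a control variate, like the stored embeddings of Chen et al. [4], but it contains no stale values. Banihashem et al. [3] maintain nonlinear propagation under edge updates, with a cost per update that can grow inversely with the precision. Theorem 4 follows the style of the dynamic reductions of Abboud and Vassilevska Williams [1], and Theorem 3 uses the classical lower bound for detecting the bias of a coin.

## 7 Conclusion

We determined the optimal lifetime cost of black-box certified unlearning as a function of normalization and accuracy. Supporting all request types is essentially free, while the choice of aggregation separates near-linear cost from the cost of repeated retraining.

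The results are asymptotic, and we have not implemented MURAL. Its logarithmic overhead grows with depth. Two directions remain open: requests chosen after seeing the released models, and optimal costs for end-to-end training without strong convexity.

## References

[1] A. Abboud and V. Vassilevska Williams. Popular conjectures imply strong lower bounds for dynamic problems. FOCS, 2014.

[2] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[3] K. Banihashem, M. Hajiaghayi, M. JafariRaviz, S. Lattanzi, and D. Mittal. Efficient dynamic algorithms for graph neural networks with non-linear propagation. arXiv:2609.32929, 2026.

[4] J. Chen, J. Zhu, and L. Song. Stochastic training of graph convolutional networks with variance reduction. ICML, 2018.

[5] E. Chien, C. Pan, and O. Milenkovic. Certified graph unlearning. arXiv:2206.09140, 2022.

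[6] Y. Dong, B. Zhang, Z. Lei, N. Zou, and J. Li. IDEA: A flexible framework of certified unlearning for graph neural networks. KDD, 2024.

[7] J. Gao, R. Impagliazzo, A. Kolokolova, and R. Williams. Completeness for first-order properties on sparse structures with algorithmic applications. SODA, 2017.

[8] A. Gaur and C. Sharma. Closed-form node classification with exact graph unlearning. arXiv:2605.25662, 2026.

[9] M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.

[10] A. Ginart, M. Guan, G. Valiant, and J. Zou. Making AI forget you: Data deletion in machine learning. NeurIPS, 2019.

[11] C. Guo, T. Goldstein, A. Hannun, and L. van der Maaten. Certified data removal from machine learning models. ICML, 2020.

[12] C. Pan, E. Chien, and O. Milenkovic. Unlearning graph classifiers with limited data resources. arXiv:2211.03216, 2022.

[13] Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. ICML, 2023.

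[14] E. Ullah, T. Mai, A. Rao, R. Rossi, and R. Arora. Machine unlearning via algorithmic stability. COLT, 2021.

[15] K. Wu, J. Shen, Y. Ning, T. Wang, and W. H. Wang. Certified edge unlearning for graph neural networks. KDD, 2023.

[16] L. Yi and Z. Wei. Scalable and certifiable graph unlearning: Overcoming the approximation error barrier. ICLR, 2025.

## A Proofs

### Proposition 1. Gradient Representation

*Proof.* The inputs are $x_v$ and $s_v=b\log_2d_v$ for each node, and $\vartheta_j=2^{-j}\theta$ for $0\le j\le\lceil\log_2N\rceil$. Short vectors are padded with zeros.

**Layers.** Put $q_v^j=d_v^{-b}h_v^j$. Since $1-a=b$, the aggregate in (1) equals $d_v^b\bar q_v^{\,j}$, where

$$
\bar q_v^{\,j}=\frac1{d_v}\sum_{u\in\mathcal N(v)}q_u^{j-1}.
$$

Hence $q_v^0=2^{-s_v}x_v$ and

$$
q_v^j=\Phi_j\big(s_v,(q_v^{j-1},\bar q_v^{\,j})\big),\qquad \Phi_j(s,z)=2^{-s}\phi_j(2^sz).
$$

Make each $\bar q_v^{\,j}$ a gate with $d_v$ terms, and make each $q_v^j$ a gate with one term.

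For $s\ge0$, we have $\|\Phi_j(s,z)\|\le\Lambda(1+\|z\|)$. The map $\Phi_j$ is $\Lambda$-Lipschitz in $z$. It is locally Lipschitz in $s$, with derivative at most $\|\Phi_j\|+\Lambda\|z\|$ in norm almost everywhere. By induction on $j$, all values $x_v,q_v^j,\bar q_v^{\,j}$ lie in a ball of constant radius. Before applying a term function, project these arguments onto that ball and project $s_v$ onto $[0,\infty)$. The true values are unchanged, and the functions become globally bounded and Lipschitz.

**Output.** For each training node $v$ and each integer $0\le j\le\lceil s_v\rceil$, give $o$ exactly $2^j$ copies of the term

$$
2^{-j}\,(1-|s_v-j|)_+\;\nabla_\theta\mathcal L\big(\Pi_\Theta(2^j\vartheta_j),\,2^{s_v}q_v^k,\,y_v\big).
$$

Its arguments are $\vartheta_j$, $s_v$ and $q_v^k$, projected as above. It vanishes unless $|s_v-j|<1$, and in that range $2^{s_v-j}\le2$. It is therefore bounded and Lipschitz with constants independent of $j$.

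The weights $(1-|s_v-j|)_+$ sum to one over $j$, so the terms of $v$ sum to $\nabla_\theta\mathcal L(\theta,h_v^k,y_v)$. Their number is between $1$ and $4d_v^b$. This gives the stated output and the bounds on $W$. The circuit has size $O(N)$.

**Updates.** Degrees only decrease, so a request never creates a term. Each removed node, edge or attribute moves $O(1)$ inputs, and each object is removed at most once. Input $x_v$ travels at most $w$ in $\ell_1$ norm, and $s_v$ travels at most $\log_2N$. The masses depend only on these movements and removals. This proves property 1.

Replacing $\theta$ by $\theta'$ gives $\vartheta_j$ mass $2^{-j}\|\theta'-\theta\|_1$. This input appears only in $o$, at most $2^j$ times per training node. Thus $\nu=\tilde O(n\|\theta'-\theta\|)$ and $\mu(o)=\nu/W$. Property 2 follows because $W\le4N$. ∎

### Lemma 1. Lifetime Mass

*Proof.* Write $f_i$ and $f'_i$ for the values of a term before and after the update. Then

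$$
|C_g|\,(z'_g-z_g)=\sum_{i\in C'_g}(f'_i-f_i)+\sum_{i\in C_g\setminus C'_g}(z'_g-f_i).
$$

It follows that

$$
\|z'_g-z_g\|_1\le\frac{2B}{|C_g|}\Big(|C_g\setminus C'_g|+\sum_{i\in C'_g}\sum_{e\in i}\|z'_e-z_e\|_1\Big). \tag{5}
$$

Comparing (5) with (2) proves the first claim by induction on height.

Let $V_j$ bound $\sum_t\mu_t(e)$ over units of height at most $j$, where each sum runs while the unit survives. Rank the terms of a gate $g$ in reverse order of removal, placing first those never removed and breaking ties arbitrarily. Before any update at which the term of rank $p$ is present, we have $|C_g|\ge p$. Over the whole sequence, that term therefore contributes at most $(1+3V_{j-1})/p$ to the sum of (2).

Summing over $p$, we may take $V_j=O(\log N)(1+3V_{j-1})$. As $V_0=\tilde O(1)$, every $V_j$ is $\tilde O(1)$. There are $O(N)$ terms, which gives the bound on the total load. ∎

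### Proposition 2. Tracking without History

*Proof.* We always have $\|[z]_l-z\|_1\le w2^{-l}$ and $[0]_l=0$. Rounding is coordinatewise monotone and unbiased. So, whenever $(z,z')$ is independent of the shift,

$$
\mathbb E\big\|[z']_l-[z]_l\big\|_1=\mathbb E\|z'-z\|_1. \tag{6}
$$

At a unit of height $j$, the quantities $c_e$ and $S$ involve only shifts of smaller height, both before and after an update. Hence (6) applies to them. All inductions below are on height.

**Size.** A slot contains at most six probes. By induction, a slot of level $m$ has size $\tilde O(4^{m-L_0})$. A probe of level $l$ then has size

$$
1+\sum_m4^{l-m}\,\tilde O(4^{m-L_0})=\tilde O(4^{l-L_0}).
$$

It can be built or discarded in that time. The table takes time $\tilde O(N)$ to build.

**Accuracy.** Condition on all shifts, so that the table is fixed and the slots are independent. Suppose that every probe of smaller height and level $m$ has root-mean-square $\ell_1$ error at most $A2^{-m}$. For inputs, $A=w$ suffices.

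A probe of level $L_0$ outputs exactly $[c_e]_{L_0}$. For a level-$l$ probe of $g$, the expectations therefore telescope:

$$
c_g+\mathbb ES=\frac1{|C_g|}\sum_{i\in C_g}\mathbb Ef_i(Y^l).
$$

This is within $3BA2^{-l}$ of $z_g$. A slot of level $m$ satisfies $\mathbb E\|Z\|_1^2\le(9BA)^24^{-m}$. By independence,

$$
\mathbb E\|S-\mathbb ES\|_1^2\le w\sum_{m}\frac{(9BA)^24^{-m}}{4^{l-m}}\le wL(9BA)^24^{-l}.
$$

Including the two roundings, the root-mean-square error is at most $(2w+3BA+9BA\sqrt{wL})\,2^{-l}$. This proves property 1.

**Distribution.** No random choice uses an input value, and the shifts never change. The term of a slot is uniform on $C_g$. Conditional on surviving, it is uniform on $C'_g$, and its probes are distributed as new ones by induction. If it is removed, the slot is built anew. Different slots and probes use independent coins. This proves property 2.

**Movement.** Inequality (5) also holds for $c_g$, with the rounded arguments $[c_e]_{L_0}$ on the right. Together with (6), it gives $\mathbb E\|c'_e-c_e\|_1=O(\mu(e))$.

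We claim that every probe of $e$ satisfies $\mathbb E\|Y'-Y\|_1=\tilde O(\mu(e))$. For inputs, this is (6). Consider a slot in a probe of a gate $g$. If its term is removed, then $\|Z'-Z\|_1\le4B$. Otherwise, $\|Z'-Z\|_1$ is at most $B$ times the total movement of its probes. Averaging over the uniform term, and using induction and (2), gives $\mathbb E\|Z'-Z\|_1=\tilde O(\mu(g))$. Since $S$ is a sum of at most $L$ averages, it obeys the same bound. The claim now follows from (6).

Both $[c_e]_l$ and the output of a level-$l$ probe lie in $2^{-l}\mathbb Z^w$. By Markov's inequality, each changes with probability

$$
\tilde O(2^l\mu(e)). \tag{7}
$$

This proves property 3.

**Time.** Store each average as a sum and a count. Let each term list the slots holding it, and let each rounded table entry list the terms and probes reading it. Process removed terms in decreasing order of height, so that only outermost affected slots are marked for rebuilding. Then update the table, rebuild the marked slots, and propagate changes upward.

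In the table, a surviving term is re-evaluated only if one of its rounded arguments changes. By (7), the table takes expected time $\tilde O(\#\text{edits}+2^{L_0}\nu)$.

We claim that the expected work in a level-$l$ probe of $e$ is $\tilde O(4^l2^{-L_0}\mu(e))$. Changes of $[c_e]_l$ contribute $\tilde O(2^l\mu(e))$, which is within this bound. A slot of level $m$ incurs three costs:

- $\tilde O(4^{m-L_0})$ if its term is removed;
- otherwise, the work inside its probes;
- $\tilde O(1)$ for each of those probes whose output changes.

Both $4^{m-L_0}$ and $2^m$ are at most $4^m2^{-L_0}$. By induction, (7) and (2), the slot costs $\tilde O(4^m2^{-L_0}\mu(e))$ in expectation. Multiplying by $4^{l-m}$ and summing over $m$ proves the claim, and hence property 4. ∎

### Theorem 2. Exact Unlearning

*Proof.* Deterministic retraining handles $\omega=2$, so assume that $\tau<1$.

**Exactness.** The skeletons evolve independently of each other and of the iterates. By Proposition 2 and induction on the requests, their joint law is always that of new skeletons for the current graph. After Phase 2, the state is the same deterministic function of the graph and skeletons that the learner computes. The scheme is therefore exact.

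The iterates $\theta_r$ and $\theta'_r$ depend only on banks before $r$. We may thus condition on them when applying Proposition 2 to bank $r$.

**Accuracy.** By Chebyshev's and Chernoff's inequalities, a sufficiently large bank satisfies

$$
\Big\|Y_r-\frac nW\nabla F_{\mathcal G}(\theta_r)\Big\|=\tilde O(2^{-L}) \tag{8}
$$

except with probability $N^{-3}$. The hidden factor does not depend on $K$, because it uses only $L\le2\log_2N$.

The effective step size $\eta n/W$ lies in $[1/(4\Lambda),1/\Lambda]$. The exact projected gradient step is therefore a contraction with factor $1-\lambda/(4\Lambda)$ and fixed point $\theta^*_{\mathcal G}$. Let $\bar\theta_r$ be its iterates from zero. When (8) holds for all banks, summing a geometric series gives

$$
\|\theta_r-\bar\theta_r\|=\tilde O(\eta2^{-L})\quad\text{for all }r. \tag{9}
$$

We have $\sum_vd_v^{2b}\le N^{\max\{1,2b\}}$. By Cauchy–Schwarz,

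$$
\eta\le\frac W{\Lambda n}\le\frac4{\Lambda\sqrt n}\Big(\sum_vd_v^{2b}\Big)^{1/2}\le\frac{4N^{1/2+(b-1/2)_+}}{\Lambda\sqrt n}.
$$

Since $\tau=\gamma+(b-\frac12)_+$, a sufficiently large $K$ makes (9) at most $N^{-\gamma}/(2\sqrt n)$. A suitable $J=O(\log N)$ gives the same bound on $\|\bar\theta_J-\theta^*_{\mathcal G}\|$. The failure probability is at most $JN^{-3}\le1/N$.

**Efficiency.** As $4^{L-L_0}=\tilde O(N)$, learning takes time and space $\tilde O(N)$. The numbers $\bar W$ and $\bar n$ only decrease, so the learner is run $O(\log N)$ times.

Consider any other request, with output mass $\mu$ and load $\nu$. It leaves $\eta$ unchanged. Since $4^L2^{-L_0}=\tilde O(N^{1+\tau})$, Phase 1 takes expected time

$$
\tilde O\big(1+\#\text{edits}+N^\tau\nu+N^{1+\tau}\mu\big). \tag{10}
$$

Let $\mathcal E$ be the event that Phase 1 changes the output of some tracker. Proposition 2 gives $\Pr(\mathcal E)=\tilde O(2^L\mu)$. Outside $\mathcal E$, induction on $r$ shows that $\theta'_r=\theta_r$ for all $r$.

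By Lemma 1, the request changes the exact circuit output by $O(\mu)$, uniformly in $\theta$. Contraction then gives $\|\bar\theta'_r-\bar\theta_r\|=O(\eta\mu)$. By exactness, (9) holds both before and after the request, except with probability $O(N^{-2})$. As $\Theta$ is bounded,

$$
\mathbb E\|\theta'_r-\theta_r\|\le\Pr(\mathcal E)\,\tilde O(\eta2^{-L})+O(\eta\mu)+O(N^{-2})=\tilde O(\eta\mu+N^{-2}).
$$

Now apply property 2 of Proposition 1, using $\eta n/W=O(1)$ and $n\le W$. Each update in Phase 2 has expected output mass $\tilde O(\mu+N^{-2})$ and expected load $\tilde O(N(\mu+N^{-2}))$. By Proposition 2, Phase 2 also obeys (10).

Finally, sum (10) over the requests. There are $O(N)$ requests and edits, and Lemma 1 gives $\sum\mu=\tilde O(1)$ and $\sum\nu=\tilde O(N)$. The total is $\tilde O(N^{1+\tau})$. ∎

### Theorem 3. Matching Lower Bound

*Proof.* If $\tau=0$, it suffices that there can be $\Omega(N)$ requests of any one type. Assume that $\tau>0$.

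Let $\operatorname{clip}$ denote projection onto $\Theta=[-3,3]$, and take

$$
\mathcal L(\theta,h)=\tfrac12\big(\theta-\operatorname{clip}(3h_1)\big)^2, \tag{11}
$$

where $h_1$ is the first coordinate of $h$. Assumption 1 will hold with $\Lambda=6$ and $\lambda=1$. The minimizer $\theta^*$ is the mean of $\operatorname{clip}(3h_1)$ over the training nodes.

**Graph.** Choose $M=\Theta(N)$ small enough that the graph below has size at most $N$. Put

$$
T=\lfloor M^\tau/400\rfloor,\qquad\rho=\frac1{100T}\ge4M^{-\tau}.
$$

A *hub* is adjacent to $M$ *tokens* and $M$ *workers*. A *collector* is adjacent to all workers. Each token has attribute vector $\mathbf e_1$. Worker $i$ has attribute vector $(0,\mathrm{id}_i)$, where the points $\mathrm{id}_i\in[\frac12,1]^{w-1}$ are pairwise at $\ell_\infty$ distance at least $1/(2T)$. A grid provides such points if $w-1>1/\tau$. All other attributes are zero.

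If $a+b<1$, attach an *amplifier* consisting of $R$ groups of $H=\lfloor\sqrt M\rfloor$ nodes and a *sink*. Join the collector to the whole first group, join consecutive groups completely, and join the whole last group to the sink. Here $R>12/(1-a-b)$ is a constant, so the graph has size $O(M)$.

Each worker has $H^R$ shortest paths to the sink, all of length $R+2$. Workers, the collector and the sink have degree at most $3M$, and group nodes have degree at most $3H$. For large $M$, the total propagation weight of these paths is therefore at least

$$
(3M)^{-3}\big(H^{1-a-b}/3\big)^R\ge M^3. \tag{12}
$$

**Requests.** In each of $T$ rounds, disable $\lfloor M/T\rfloor$ tokens. According to the request type, this means removing the token, its edge, its attributes, or its first attribute.

**Network.** Set $\phi_1(h,z)=(z_1,h_2,\dots,h_w)$. When $\alpha$ tokens remain active, the second-layer aggregate at each worker has first coordinate

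$$
\sigma(\alpha)=3^{-a}2^{-b}\,\alpha\,d_{\rm hub}^{-(a+b)}.
$$

Here $d_{\rm hub}=M+1+\alpha$ for node and edge requests, and $d_{\rm hub}=2M+1$ for attribute requests. In both cases, $d\sigma/d\alpha\ge1/(18M)$ on $[0,M]$. The values $\sigma_t$ at the ends of the rounds are thus at least $1/(36T)$ apart. Consequently, the closed $\ell_\infty$ balls of radius $\rho$ about the points $p_{t,i}=(\sigma_t,\mathrm{id}_i)$ are disjoint.

Given signs $\beta_{t,i}\in\{\pm1\}$, define

$$
\phi_2(h,z)=\mathbf e_1\sum_{t,i}\beta_{t,i}\Big(\rho-\big\|(z_1,h_2,\dots,h_w)-p_{t,i}\big\|_\infty\Big)_+ ,
$$

and let $\phi_j(h,z)=z$ for $j\ge3$. These maps are $1$-Lipschitz, and the answer to any query depends on at most one sign. After round $t$, worker $i$ has second-layer embedding $\rho\beta_{t,i}\mathbf e_1$. Every other node has second-layer embedding zero.

**Signal.** Put $\Sigma_t=\sum_i\beta_{t,i}$. We choose the depth and training set so that, after round $t$,

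$$
|\Sigma_t|\ge\sqrt M\quad\Longrightarrow\quad\theta^*\text{ has the sign of }\Sigma_t\ \text{ and }\ |\theta^*|>N^{-\gamma}/\sqrt n. \tag{13}
$$

*Case 1: $a+b=1$ and $b\le\frac12$.* Take $k=2$ and train on the workers. Then $n=M$ and $\theta^*=3\rho\Sigma_t/M$. Since $\tau\le\gamma$, (13) holds.

*Case 2: $a+b=1$ and $b>\frac12$.* Take $k=3$ and train on the collector. Then

$$
\theta^*=\operatorname{clip}\big(3(M+1)^{-a}3^{-b}\rho\,\Sigma_t\big).
$$

If $|\Sigma_t|\ge\sqrt M$, the argument has magnitude at least $M^{1/2-a}\rho\ge4M^{b-1/2-\tau}\ge4N^{-\gamma}$. So (13) holds.

*Case 3: $a+b<1$.* Take $k=R+4$ and train on the sink. There are $R+2$ linear layers, so only shortest paths from the workers contribute. All workers have the same total weight. By (12), $\theta^*=3\operatorname{sign}(\Sigma_t)$, and (13) holds.

**Counting queries.** Let $\kappa=\frac12-\delta$ and $C=1+2/\sqrt\kappa$. Independently for each $t$, draw a uniform sign $\zeta_t$. Given $\zeta_t$, draw the $\beta_{t,i}$ independently with mean $\zeta_tC/\sqrt M$. Chebyshev's inequality gives $\Pr(\zeta_t\Sigma_t<\sqrt M)\le\kappa/4$.

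For every fixed $\beta$, Definitions 1 and 2 place the model after round $t$ within $N^{-\gamma}/\sqrt n$ of $\theta^*$, except with probability $\delta+e^\varepsilon/N\le\delta+\kappa/4$. By (13), the sign of this model equals $\zeta_t$ with probability at least $\frac12+\frac\kappa2$.

Fix $t$. Consider the transcript made of the scheme's coins, all other rows of $\beta$, and the signs of row $t$ that its queries touch during the whole run. This transcript determines the model. Its laws under $\zeta_t=1$ and $\zeta_t=-1$ therefore have total variation distance at least $\kappa$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $2\kappa^2$ in each direction.

By the chain rule, this divergence is $O(C^2/M)$ times the expected number of distinct signs touched in row $t$. That number is thus $\Omega(M)$. Summing over $t$ gives $\Omega(MT)=\Omega(N^{1+\tau})$ expected queries, and some fixed $\beta$ attains this bound. ∎

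### Theorem 4. Reduction for a Fixed Network

*Proof.* Let $\mathcal P,\mathcal Q\subseteq\{0,1\}^c$ be an OV instance with $M$ large. Let $\rho$ be the largest power of two not exceeding $(12M^2)^{-(a+b)}$.

Create one hub for each coordinate. Attach to it $M$ tokens with attributes $\mathbf e_1$ and $M$ tokens with attributes $-\mathbf e_1$. For each $p\in\mathcal P$, create a worker with attributes $\rho\mathbf e_2$, adjacent to a common collector and to the hubs $j$ with $p_j=1$. All other attributes are zero.

If $0<a+b<1$, attach the amplifier from the previous proof, take $k=R+4$, and train on the sink. Otherwise, take $k=3$ and train on the collector. The graph has size $N=\Theta(Mc)$. Use the loss (11) and the layers

$$
\phi_1(h,z)=(z_1,h_2),\qquad\phi_2(h,z)=\big((h_2-|z_1|)_+,0\big),\qquad\phi_j(h,z)=z\quad(j\ge3).
$$

Initially, the tokens at each hub cancel. To test $q\in\mathcal Q$, disable one negative token at every hub $j$ with $q_j=1$, and read the model. Then disable one positive token at each of those hubs, which restores cancellation. Any of the four request types can do this.

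Hubs have degree at most $4M$, and workers have degree at most $3M$. During a test, each selected hub therefore contributes at least $\rho$ to the first coordinate of the second-layer aggregate of every adjacent worker. The other neighbors contribute zero. So worker $p$ has second-layer embedding $\rho\mathbf e_1$ if $p\cdot q=0$, and zero otherwise. All other nodes have second-layer embedding zero.

If no $p$ is orthogonal to $q$, then $\theta^*=0$. If some $p$ is, there are three cases.

- For $a=b=0$, we have $\rho=1$ and $\theta^*=3$.
- For $0<a+b<1$, inequality (12) gives $\theta^*=3$.
- For $a+b=1$, we have $\theta^*\ge3\rho/(3M)\ge1/(24M^3)$.

In each case the gap exceeds $2N^{-\gamma}$, where the last case uses $\gamma>3$. Thresholding the model thus answers each test correctly with probability at least $1-\delta-e^\varepsilon/N$, which exceeds $\frac12$ by a constant. Repeat the whole run $O(\log M)$ times and take a majority for each $q$. This solves OV with high probability in expected time $\tilde O((Mc)^{2-\xi})$. ∎

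### Corollary 1. End-to-End Training

*Proof.* By the chain rule, the pairs $(h_v^j,\partial h_v^j/\partial\theta)$ satisfy a recursion of the form (4), with $C^1$ maps in a larger constant dimension. A mean stays in the convex hull of its terms. By induction on $j$, all values therefore lie in a ball that does not depend on the graph. Projecting arguments onto this ball makes the maps globally bounded and Lipschitz.

The recursion is thus a mean circuit of size $O(N)$, with inputs $x_v$ and $\theta$. Add an output gate with one term per training node, equal to the total derivative of that node's loss. Its value is $\nabla F_{\mathcal G}(\theta)$, and $W=n$.

Requests only remove objects and zero attributes, so property 1 of Proposition 1 holds. Moving $\theta$ gives every unit mass $O(\|\theta'-\theta\|)$ by (2), so property 2 holds. By Lemma 1, $\nabla F_{\mathcal G}$ has a Lipschitz constant independent of the graph, and we enlarge $\Lambda$ to bound it.

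The proof of Theorem 2 uses only these facts and strong convexity of the objective, so it applies with $b=0$. If the layers do not depend on $\theta$, the derivatives $\partial h_v^j/\partial\theta$ are not needed, and the same construction works for locally Lipschitz layers. ∎
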